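# Discrete Simultaneous Perturbation Stochastic Approximation Beyond the Inner Product Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Consider the middle point discrete simultaneous perturbation stochastic approximation (DSPSA) algorithm for minimizing a noisy loss function on $\mathbb Z^p$. Wang and Spall proved its almost sure convergence under an inner product condition that, among quadratic losses, forces a diagonally dominant Hessian. We replace that condition by a weaker one, keeping the algorithm and the gain and noise conditions. Suppose the loss extends to a $\mu$-strongly convex function with an integer minimizer and a bounded, $T$-Lipschitz Hessian. We show that DSPSA converges almost surely to the minimizer whenever $pT\le 2\mu$, whatever the condition number. When $pT>2\mu$, the limiting squared error is at most the largest integer below $(pT/2\mu)^2$. For each value of this ratio, the bound is attained in all sufficiently high dimensions. We also prove convergence on bounded sample paths for the skewed quartic test function, which violates the original condition.**

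*Keywords*— **Stochastic optimization; discrete optimization; SPSA; noisy data; Lyapunov function.**

## I. Introduction

Many problems in resource allocation and design call for minimizing a function of integer variables that can be observed only with noise. Simultaneous perturbation stochastic approximation (SPSA) [2] is attractive for large problems because an iteration takes two measurements in any dimension. After an earlier discrete version by Hill et al. [3], Wang and Spall [1] introduced the middle point algorithm DSPSA. They proved almost sure (a.s.) convergence assuming a bounded loss, bounded iterates, and an inner product condition on the mean search direction.

The inner product condition is the main restriction. It fails for every quadratic whose Hessian is not diagonally dominant. It also fails for the skewed quartic function, on which the algorithm was nevertheless observed to work in [1]. Later work develops the convergence theory further and bounds the mean squared error [4], [5], and treats mixed discrete and continuous variables [6]. To our knowledge, these analyses retain conditions of the same inner product type. Lim [7] and Zhang et al. [8] obtain guarantees for discretely convex losses, using different algorithms based on piecewise linear extensions of the loss.

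Our aim is to determine when the unmodified algorithm works on smooth convex losses. Theorem 1 extends the theorem of [1] to a condition that involves an arbitrary convex Lyapunov function. The main results are Theorems 2 and 3. For strongly convex losses with an integer minimizer and a bounded, Lipschitz Hessian, they give the exact worst-case limiting error, taken over all dimensions, in terms of the ratio $pT/(2\mu)$. The error is zero when this ratio is at most one, and can be positive as soon as it exceeds one.

Several tools come from earlier work. Theorem 1 is proved by the differential inclusion method of Benaïm et al. [9], with a chain rule argument as in Davis et al. [10]; see also [11]. Our Lyapunov function for smooth losses is the integral of a rounding map, in the manner of the classical Lur'e functions. Dynamics driven by rounded states occur in quantized consensus [12] and in the training of quantized networks. In the latter setting, Li et al. [13] bound the error for convex losses, Bai et al. [14] and Ajanthan et al. [15] interpret the recursion as dual averaging or mirror descent, and [16] is a recent study. The mirror descent interpretation underlies our choice of Lyapunov function. Those training methods use gradients, whereas DSPSA sees only noisy values on the grid.

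Section II motivates the approach and recalls the algorithm. Section III proves the convergence results and their sharpness. Section IV treats two examples and makes a comparison with localized random search. Section V concludes.

## II. Problem Formulation

### A. Motivation: Quadratic Case

A *cube* is a closed unit hypercube with vertices in $\mathbb Z^p$. Inside the cube with middle point $m$, DSPSA moves on average along $-\bar g(m)$, with $\bar g$ defined in (1) below. If $L(\theta)=\frac12\theta^THθ$ with $H$ positive definite, then $\bar g(m)=Hm$.

The condition of [1] requires $\bar g(m)^T\theta>0$ for every $\theta\ne0$ in the cube. Let $e_i$ be the $i$th unit vector, take $\theta=e_i/2$ and $m_i=1/2$, and give $m_j=\pm1/2$ the sign opposite to $H_{ij}$ for $j\ne i$. The requirement becomes
$$H_{ii}>\sum_{j\ne i}|H_{ij}|.$$

The difficulty is that the gradient is evaluated at $m$ but paired with $\theta$. Pairing it with $m$ gives $m^THm$, which is always positive. We therefore use a Lyapunov function whose gradient in each cube is proportional to $m$.

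The iterates can also slide along a face shared by several cubes, following an average of their directions. For a quadratic, this average is $Hw$, where $w$ is the corresponding average of middle points, and $w^THw>0$ for $w\neq0$. For other losses, the average differs from the gradient at $w$ by a third-order term. The size of that term decides whether the algorithm converges to the minimizer.

### B. Basic Algorithm of DSPSA

Let $L:\mathbb Z^p\to\mathbb R$, and let $y=L+\varepsilon$ denote a noisy measurement. The algorithm of [1] is as follows.

**Step 0:** Choose $\hat\theta_0\in\mathbb R^p$.

**Step 1:** Draw $\Delta_k\in\{-1,1\}^p$.

**Step 2:** Compute $\pi(\hat\theta_k)$, where $\pi(\theta)=\lfloor\theta\rfloor+\frac12\mathbf 1_p$.

**Step 3:** Form $\hat g_k=\big[y(\pi(\hat\theta_k)+\Delta_k/2)-y(\pi(\hat\theta_k)-\Delta_k/2)\big]\Delta_k$.

**Step 4:** Set $\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k$.

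Let $\Im_k=\sigma(\hat\theta_0,\dots,\hat\theta_k)$, and let $\varepsilon_k$ be the difference of the two measurement errors in Step 3. We assume the gain and noise conditions of [1] throughout.

(i) The gains $a_k>0$ are deterministic, with $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

(ii) $\Delta_k$ is uniform on $\{-1,1\}^p$ and independent of $\Im_k$.

(iii) $E[\varepsilon_k\mid\Im_k,\Delta_k]=0$ and $E\varepsilon_k^2\le\sigma^2$ for all $k$.

With $\Delta$ uniform on $\{-1,1\}^p$, the mean direction at a middle point $m$ is
$$\bar g(m)=E\big\{[L(m+\Delta/2)-L(m-\Delta/2)]\Delta\big\}.\tag{1}$$
By symmetry, $\bar g_i(m)=2E[L(m+\Delta/2)\Delta_i]$. Averaging over $\Delta_i$ gives
$$\bar g_i(m)=E\big[L(m^{(i)}+e_i/2)-L(m^{(i)}-e_i/2)\big],\qquad m^{(i)}=m+\tfrac12(\Delta-\Delta_ie_i).\tag{2}$$

Let $\mathcal M_\theta$ be the set of middle points of the cubes containing $\theta$. Besides (i)–(iii), the theorem of [1] assumes that $L$ is bounded with unique minimizer $\theta^*$, and that

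(iv) $\sup_k\|\hat\theta_k\|<\infty$ a.s.;

(v) $\bar g(m)^T(\theta-\theta^*)>0$ for all $\theta\neq\theta^*$ and all $m\in\mathcal M_\theta$.

Here $\|\cdot\|$ is the Euclidean norm, or the induced norm for matrices and higher derivatives.

## III. Convergence Properties

### A. General Loss Functions

Let $\Gamma(\theta)$ be the convex hull of $\{\bar g(m):m\in\mathcal M_\theta\}$. Let $V:\mathbb R^p\to\mathbb R$ be convex with bounded sublevel sets, and let $c\ge\min V$. We replace (v) by the following condition.

(v′) For every $\theta$ with $V(\theta)>c$ and every $v\in\Gamma(\theta)$, some subgradient $s\in\partial V(\theta)$ satisfies $s^Tv>0$.

Write $\mathcal E=\{\|\hat\theta_k\|\to\infty\}$ for the event that the iterates escape to infinity. Under (iv), $P(\mathcal E)=0$.

**Theorem 1.** Let $L$ be any function on $\mathbb Z^p$, and assume (i)–(iii) and (v′).

(a) Almost surely outside $\mathcal E$, $\limsup_kV(\hat\theta_k)\le c$. If $\{V\le c\}=\{\theta^*\}$, this means that $\hat\theta_k\to\theta^*$.

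(b) If $\hat\theta_0$ is deterministic, then $P(\mathcal E)\le C\sum_k a_k^2$, where $C$ depends only on $L$, $V$, $c$, $\hat\theta_0$ and $\sigma$.

(c) Suppose that $|L(n)-L(n')|\le\Lambda(1+\|n\|)$ for some $\Lambda$ and all $n,n'\in\mathbb Z^p$ with $\|n-n'\|_\infty\le1$. Suppose also that, for some $z$, $\bar g(\pi(\theta))^T(\theta-z)\ge0$ outside a bounded set. Then $P(\mathcal E)=0$.

The proof uses a deterministic lemma. Let $B_R$ be the closed ball of radius $R$ about the origin. It meets finitely many cubes, so $\|\bar g\circ\pi\|\le C_R$ on $B_R$ for some $C_R\ge1$. An *$(R,\eta)$-chain* is a sequence $x_0,\dots,x_n$ in $B_R$ such that, for all $j<n$,
$$x_{j+1}=x_j-\alpha_j\bar g(\pi(x_j))-\omega_j,\qquad 0<\alpha_j\le\eta,\qquad\|\omega_0+\dots+\omega_j\|\le\eta.$$
Its *duration* is $\sum_{j<n}\alpha_j$.

**Lemma 1.** Assume (v′), and fix $R,\tau>0$ and $\ell>c$. There is $\eta>0$ such that no $(R,\eta)$-chain of duration at least $\tau$ has both $V(x_0)\le\ell+\eta$ and $\min_jV(x_j)\ge\ell-\eta$.

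**Proof.** Suppose such chains exist for a sequence $\eta\to0$. For each chain, let $j(t)=j$ when $\sum_{i<j}\alpha_i\le t<\sum_{i\le j}\alpha_i$, and put
$$\zeta_\eta(t)=x_0-\int_0^t\bar g(\pi(x_{j(t')}))\,dt',\qquad0\le t\le\tau.$$
These functions are uniformly bounded and $C_R$-Lipschitz, and $\|\zeta_\eta(t)-x_{j(t)}\|\le(C_R+1)\eta$ for $t<\tau$. A subsequence converges uniformly to a Lipschitz function $\zeta$. It satisfies $V(\zeta(0))=\ell$ and $V(\zeta(t))\ge\ell$ on $[0,\tau]$.

Fix $t\in(0,\tau)$ at which both $\zeta$ and $V\circ\zeta$ are differentiable. Almost every $t$ qualifies. On a neighborhood of $\zeta(t)$, the map $\pi$ takes its values in $\mathcal M_{\zeta(t)}$. Hence, for small $h>0$ and then small $\eta$,
$$\frac{\zeta_\eta(t)-\zeta_\eta(t+h)}{h}\in\Gamma(\zeta(t)).$$
This set is closed, so $-\dot\zeta(t)\in\Gamma(\zeta(t))$.

By (v′), there is $s\in\partial V(\zeta(t))$ with $s^T\dot\zeta(t)<0$. The function $t'\mapsto V(\zeta(t'))-s^T\zeta(t')$ has a minimum at $t$, so $(V\circ\zeta)'(t)=s^T\dot\zeta(t)<0$. Integration gives $V(\zeta(\tau))<\ell$, a contradiction. Q.E.D.

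**Proof of Theorem 1.** Put $\xi_k=\hat g_k-\bar g(\pi(\hat\theta_k))$ and $\xi_k^R=\xi_k1\{\|\hat\theta_k\|\le R\}$. By (ii) and (iii), the $\xi_k^R$ are martingale differences with $E\|\xi_k^R\|^2\le D_R$ for a constant $D_R$. By (i), almost surely,
$$\sum_ka_k\xi_k^R\ \text{ converges for every integer }R.\tag{3}$$

We first rule out late upcrossings of $V$. Fix $c<b_1<b_2$ and an integer $R$ with $\{V\le b_2\}\subset B_{R-1}$. Let $K>0$ be a Lipschitz constant of $V$ on $B_R$. Take $\eta$ from Lemma 1 with $\ell=b_1$ and $\tau=(b_2-b_1)/(2KC_R)$. Choose $\delta\in(0,\eta]$ with
$$(C_R+1)\delta\le\min(1,\eta/K),\qquad K\delta\le(b_2-b_1)/2.$$
Consider a sample path on which
$$a_k\le\delta\quad\text{and}\quad\Big\|\sum_{i=j}^ka_i\xi_i^R\Big\|\le\delta\qquad\text{for all }k\ge j\ge k_0.\tag{4}$$
We claim that
$$j\ge k_0\ \text{ and }\ V(\hat\theta_j)\le b_1\quad\Longrightarrow\quad V(\hat\theta_n)\le b_2\ \text{ for all }n\ge j.\tag{5}$$

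If not, take the first $n>j$ with $V(\hat\theta_n)>b_2$, and replace $j$ by the last index before $n$ with $V(\hat\theta_j)\le b_1$. The points $\hat\theta_j,\dots,\hat\theta_{n-1}$ lie in $B_{R-1}$, and each step from them has length at most $(C_R+1)\delta$. Thus $\hat\theta_j,\dots,\hat\theta_n$ is an $(R,\eta)$-chain on which $V\ge b_1-\eta$. Moreover,
$$b_2-b_1\le K\Big(C_R\sum_{i=j}^{n-1}a_i+\delta\Big),$$
so its duration is at least $\tau$. This contradicts Lemma 1 and proves (5).

(a) Take a path outside $\mathcal E$ on which (3) holds. For every choice of $b_1,b_2$, condition (4) holds with some $k_0$. For some $b_1>c$ we have $V(\hat\theta_k)\le b_1$ infinitely often, so (5) shows that the path stays in some ball $B_R$.

Let $\ell=\liminf V(\hat\theta_k)$, and suppose $\ell>c$. Take $\eta$ from Lemma 1 with $\tau=1$. Since $\sum a_k=\infty$, any sufficiently late iterate with $V(\hat\theta_k)\le\ell+\eta$ starts a chain that the lemma forbids. Hence $\ell\le c$. Now (5) gives $\limsup V(\hat\theta_k)\le b_2$ for every $b_2>c$.

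(b) Take $b_1=1+\max(c,V(\hat\theta_0))$ and $b_2=b_1+1$. If $\sum a_k^2\le\delta^2$, the martingale maximal inequality shows that (4) holds with $k_0=0$, except on an event of probability at most $4D_R\delta^{-2}\sum a_k^2$. Then (5) excludes escape. If $\sum a_k^2>\delta^2$, the bound is trivial once $C\ge\delta^{-2}$.

(c) Put $U_k=\|\hat\theta_k-z\|^2$. Expanding the square gives, for some constants $C$ and $R$,
$$E[U_{k+1}\mid\Im_k]\le(1+Ca_k^2)U_k+\chi_k,$$
$$\chi_k=Ca_k^2\big(1+E[\varepsilon_k^2\mid\Im_k]\big)+Ca_k1\{\|\hat\theta_k\|\le R\}.$$
The Robbins–Siegmund theorem [17] states that a nonnegative adapted sequence satisfying such an inequality, with $\chi_k\ge0$ adapted and $\sum a_k^2<\infty$, has a finite limit a.s. on $\{\sum\chi_k<\infty\}$. On $\mathcal E$ we have $\sum\chi_k<\infty$ a.s., while $U_k\to\infty$. Hence $P(\mathcal E)=0$. Q.E.D.

*Comment 1:* Condition (v) is the case $V(\theta)=\|\theta-\theta^*\|^2$, $c=0$ of (v′). Parts (a) and (c) therefore contain the theorem of [1]. They do not need (iv), and they allow losses of quadratic growth.

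### B. Smooth Loss Functions

We now suppose that $L$ is the restriction to $\mathbb Z^p$ of a function $\bar L\in C^2(\mathbb R^p)$. We assume that, for some $x^\circ\in\mathbb R^p$, $\mu>0$ and $T\ge0$, and for all $x,x'$,
$$\nabla\bar L(x)^T(x-x^\circ)\ge\mu\|x-x^\circ\|^2,\qquad\|\nabla^2\bar L(x)-\nabla^2\bar L(x')\|\le T\|x-x'\|.\tag{6}$$
The first inequality makes $x^\circ$ the unique minimizer of $\bar L$. It holds when $\bar L$ is $\mu$-strongly convex with minimizer $x^\circ$, but it does not require convexity. The algorithm uses only the values of $\bar L$ at integer points.

For $r>0$, let $N(r)=\lceil r^2\rceil-1$ be the largest integer strictly below $r^2$, and let $N(0)=0$.

**Theorem 2.** Assume (i)–(iii) and (6), and put $r=pT/(2\mu)$.

(a) If $x^\circ=\theta^*\in\mathbb Z^p$, then almost surely outside $\mathcal E$,
$$\limsup_{k\to\infty}\|\hat\theta_k-\theta^*\|^2\le N(r).$$
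In particular, $\hat\theta_k\to\theta^*$ a.s. outside $\mathcal E$ if $pT\le2\mu$.

(b) If $z\in\mathbb Z^p$ and $\|x^\circ-z\|_\infty+pT/(3\mu)<1/2$, then $\hat\theta_k\to z$ a.s. outside $\mathcal E$.

(c) If $\|\nabla\bar L(x)\|\le\Lambda(1+\|x\|)$ for some $\Lambda$ and all $x$, as holds when the Hessian is bounded, then $P(\mathcal E)=0$.

The proof needs a Lyapunov function and two lemmas. Let $\varphi:\mathbb R\to\mathbb R$ equal $t^2$ at the integers and be linear between them. For $x\in\mathbb R^p$, define
$$V_x(\theta)=\sum_{i=1}^p\big[\varphi(\theta_i)-2x_i\theta_i+x_i^2\big].$$
This function is convex and satisfies $V_x(\theta)\ge\|\theta-x\|^2$. The slope of $\varphi$ on $(j,j+1)$ is $2(j+\frac12)$, which gives the following properties.

(P1) $\partial V_x(\theta)=\{2(w-x):w\in\operatorname{conv}\mathcal M_\theta\}$.

(P2) $V_x(\theta)$ is a weighted average of $\|n-x\|^2$ over the points $n$ with $n_i\in\{\lfloor\theta_i\rfloor,\lceil\theta_i\rceil\}$ for all $i$. Each such $n$ is a vertex of every cube containing $\theta$.

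(P3) If $z\in\mathbb Z^p$ and $\theta\ne z$, then $\|w-z\|_\infty\ge1/2$ for all $w\in\operatorname{conv}\mathcal M_\theta$. Hence $z$ is the unique minimizer of $V_x$ whenever $\|x-z\|_\infty<1/2$.

Every $v\in\Gamma(\theta)$ can be written as $v=E\bar g(M)$ for a random element $M$ of $\mathcal M_\theta$. By (P1), to verify (v′) for $V_x$ it suffices to show that
$$(w-x)^TE\bar g(M)>0,\qquad\text{where }w=EM,\tag{7}$$
for all such $M$ and all $\theta$ with $V_x(\theta)>c$. The components of $M$ may be dependent.

**Lemma 2.** Let $\bar L$ have a $T$-Lipschitz Hessian. For every middle point $m$ and every $i$,
$$\big|\bar g_i(m)-E\,\partial_i\bar L(m+\Delta/2)\big|\le T/12.\tag{8}$$
If $n\in\mathbb Z^p$, $M$ is a random element of $\mathcal M_n$, and $w=EM$, then for all $u\in\mathbb R^p$,
$$\big|u^T\big(E\bar g(M)-\nabla\bar L(w)\big)\big|\le T\Big(\frac p4-\frac{\|w-n\|^2}{2}\Big)\|u\|+\frac T{12}\|u\|_1.\tag{9}$$

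**Proof.** Let $h(t)=\partial_i\bar L(m^{(i)}+te_i)$, whose derivative is $T$-Lipschitz. By (2), $\bar g_i(m)=E\int_{-1/2}^{1/2}h(t)\,dt$. On the other hand,
$$E\,\partial_i\bar L(m+\Delta/2)=\tfrac12E[h(1/2)+h(-1/2)].$$
The error bound for the trapezoidal rule gives (8).

Take $\Delta$ independent of $M$, and put $Z=M+\Delta/2-w$. Then $EZ=0$. Since $\|M-n\|^2=p/4$, we also have $E\|Z\|^2=p/2-\|w-n\|^2$. Taylor's formula gives
$$\|E\nabla\bar L(w+Z)-\nabla\bar L(w)\|\le\tfrac T2E\|Z\|^2.$$
Combining this with (8) proves (9). Q.E.D.

**Lemma 3.** If $n\in\mathbb Z^p\setminus\{0\}$ and $\|w-n\|_\infty\le1/2$, then $w\ne0$ and
$$\frac{p\|w\|}{2\|n\|}-\frac p4+\frac{\|w-n\|^2}{2}>\frac{\|w\|_1}{12\|w\|}.\tag{10}$$

**Proof.** Put $\nu=\|n\|\ge1$ and $d=w-n/2$. Since the $n_i$ are integers, $n_id_i\ge0$ for all $i$. Therefore
$$\|w\|^2\ge\nu^2/4+\|d\|^2.$$
Thus $w\ne0$ and $\beta=2\|w\|/\nu-1\ge0$. Let $q=\|w\|_1/\|w\|\le\sqrt p$. Since $\|w-n\|\ge\nu|1-\beta|/2$, it suffices to prove
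$$2p\beta+\nu^2(1-\beta)^2>2q/3.\tag{11}$$

If $p=1$, the left side is at least $1+\beta^2$, while $q=1$. If $\beta\ge1/3$, the left side exceeds $2p/3$. In both cases (11) holds.

Now let $p\ge2$ and $\beta<1/3$. We have $\|d\|^2\le\|w\|^2(1-(1+\beta)^{-2})\le2\beta\|w\|^2$ and $\|n\|_1\le\nu^2$. Hence
$$q\le\frac{\nu^2/2+\sqrt p\,\|d\|}{\|w\|}\le\nu+\sqrt{2p\beta}.$$
Also $\frac23\sqrt{2p\beta}\le p\beta+\frac29$. The left side of (11) minus the right side is therefore at least
$$p\beta+\nu^2(1-\beta)^2-\tfrac23\nu-\tfrac29.$$
This expression increases with $\nu\ge1$, because $(1-\beta)^2>1/3$. It is thus at least $2\beta+(1-\beta)^2-\frac89=\beta^2+\frac19>0$. Q.E.D.

**Proof of Theorem 2.** (a) Translate so that $\theta^*=0$, and take $V=V_0$ and $c=N(r)$. Suppose $V_0(\theta)>c$. By (P2), the cubes containing $\theta$ have a common vertex $n$ with $\|n\|^2>c$. Since $\|n\|^2$ is an integer, $\|n\|^2\ge N(r)+1\ge r^2$. Thus $n\ne0$ and $\mu\ge pT/(2\|n\|)$.

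Let $M$ be a random element of $\mathcal M_\theta\subset\mathcal M_n$, with mean $w$. By (6) and (9) with $u=w$,
$$w^TE\bar g(M)\ge\mu\|w\|^2-T\|w\|\Big(\frac p4-\frac{\|w-n\|^2}2+\frac{\|w\|_1}{12\|w\|}\Big).$$
If $T=0$, the right side is positive because $w\neq0$. If $T>0$, it is positive by (10) and the lower bound on $\mu$. This proves (7). Theorem 1(a) and the inequality $\|\theta\|^2\le V_0(\theta)$ give the result.

(b) Take $V=V_{x^\circ}$ and $c=V(z)$, so that $\{V\le c\}=\{z\}$ by (P3). Let $\theta\ne z$, and put $u=w-x^\circ$ with $w=EM$ as in (7). By (P3),
$$\|u\|\ge\tfrac12-\|x^\circ-z\|_\infty>pT/(3\mu).$$
The right side of (9) is at most $T(p/4+\sqrt p/12)\|u\|\le pT\|u\|/3$. Hence $u^TE\bar g(M)\ge\|u\|(\mu\|u\|-pT/3)>0$, and Theorem 1(a) applies.

(c) The gradient bound gives the increment bound in Theorem 1(c). By (9) with $M$ constant, $\|\bar g(m)-\nabla\bar L(m)\|\le pT/3$. For $m=\pi(\theta)$ we have $\|\theta-m\|\le\sqrt p/2$, so for some constant $C$,
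$$\bar g(m)^T(\theta-x^\circ)\ge\mu\|m-x^\circ\|^2-C(1+\|m\|).$$
This is positive outside a bounded set. The proof of Theorem 1(c), which does not use (v′), now gives $P(\mathcal E)=0$. Q.E.D.

*Comment 2:* The size of $\Lambda$ plays no role, so the loss may be arbitrarily ill conditioned. Every positive definite quadratic with an integer minimizer is covered, since it has $T=0$.

*Comment 3:* Suppose $L(n)=F(hn)$, where $h$ is a mesh width and $F$ satisfies (6) and the bound in (c). The constants for $L$ are $h^2\mu$ and $h^3T$. If the minimizer of $F$ is a grid point, DSPSA converges to it a.s. as soon as $hpT\le2\mu$. Refining the grid does not help with (v), as the quadratic case shows.

The next theorem shows that the bound in Theorem 2(a) is attained for every $r>1$.

**Theorem 3.** Fix $r>1$, and let $N=N(r)$. For all sufficiently large $p$, there is a strongly convex $\bar L\in C^\infty(\mathbb R^p)$ with minimizer $\theta^*=0$ and the following properties.

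(a) Condition (6) holds with $pT/(2\mu)=r$, and $\sup_x\|\nabla^2\bar L(x)-I\|\le C/\sqrt p$, where $C$ depends only on $r$.

(b) For every initial guess, and all gains and noise satisfying (i)–(iii), $\hat\theta_k\to e_1+\dots+e_N$ a.s. In particular, $\|\hat\theta_k-\theta^*\|^2\to N(r)$ a.s.

**Proof.** Choose $b\in(\sqrt N,r)$ and $\kappa\in(0,1)$ with $b(1+5\kappa)<r$. Let $u=(e_1+\dots+e_N)/\sqrt N$. Writing $t=u^Tx$, define
$$Q(x)=\tfrac23t^3-\tfrac12t\|x\|^2,\qquad\text{so that}\qquad\nabla Q(x)=2t^2u-tx-\tfrac12\|x\|^2u.$$
With $x_\perp=x-tu$,
$$\nabla^2Q(x)=t(2uu^T-I)-ux_\perp^T-x_\perp u^T.$$
This matrix has eigenvalues $\pm\|x\|$ on a plane containing $u$ and $x_\perp$, and eigenvalue $-t$ on the orthogonal complement. Hence $\|\nabla^2Q(x)\|=\|x\|$. As the Hessian is linear in $x$, it follows that
$$\|D^3Q\|=1,\qquad\|\nabla Q(x)\|\le\|x\|^2/2,\qquad|Q(x)|\le\|x\|^3/6.$$

We cut $Q$ off slowly. Fix a smooth $\psi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
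$$\psi(x)=\psi_0\Big(\lambda\log\frac{\|x\|}{2\sqrt p}\Big),\qquad\psi(0)=1.$$
For $j=1,2,3$, the $j$th derivative of $\log\|x\|$ has norm at most an absolute constant times $\|x\|^{-j}$. We can therefore choose $\lambda>0$, independently of $p$, so that $\|D^j\psi(x)\|\le\kappa\|x\|^{-j}$ for $j=1,2,3$.

The function $\psi$ equals $1$ on $B_{2\sqrt p}$ and vanishes outside $B_{2K\sqrt p}$, where $K=e^{1/\lambda}$. By the product rule,
$$\|D^3(\psi Q)\|\le1+\kappa\big(3+\tfrac32+\tfrac16\big)\le1+5\kappa,\qquad\|\nabla^2(\psi Q)\|\le6K\sqrt p.$$
Define
$$\bar L(x)=\tfrac12\|x\|^2+\frac{2b}{p}\,\psi(x)Q(x).$$
Then $\nabla\bar L(0)=0$ and $\|\nabla^2\bar L-I\|\le12bK/\sqrt p$. For large $p$, condition (6) holds with $\mu=1-12bK/\sqrt p$ and $T=2b(1+5\kappa)/p$. These constants satisfy $pT/(2\mu)<r$ for large $p$, and enlarging $T$ gives equality. This proves (a).

By Theorem 2(a) and (c),
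$$\limsup_k\|\hat\theta_k\|^2\le N\quad\text{a.s.}\tag{12}$$
Take $\theta$ with $\|\theta\|^2\le N+1$, let $m=\pi(\theta)$, and fix $i\le N$. For $p\ge N+1$, the cube with middle point $m$ lies in $B_{2\sqrt p}$, where $\psi=1$. On this cube, $t$ and $x_i$ are bounded by a constant depending only on $N$. Also,
$$E\|m+\Delta/2\|^2=\|m\|^2+p/4\ge p/2.$$
By (8) and the formula for $\nabla Q$,
$$\bar g_i(m)\le m_i-\frac{b}{2\sqrt N}+\frac{C'}{p},$$
where $C'$ does not depend on $p$. If $\theta_i<1$, then $m_i\le1/2$. Since $b>\sqrt N$, for large $p$ there is $\gamma>0$ such that
$$\bar g_i(\pi(\theta))\le-\gamma\qquad\text{whenever }\|\theta\|^2\le N+1\text{ and }\theta_i<1.\tag{13}$$

Consider a path satisfying (3) and (12). It is bounded, so $\sum a_k\xi_k$ converges. If $\hat\theta_{ki}<1$ for all large $k$, then (13) and $\sum a_k=\infty$ would force $\hat\theta_{ki}\to+\infty$. Hence $\hat\theta_{ki}\ge1$ infinitely often.

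For large $k$ with $\hat\theta_{ki}<1$, let $j<k$ be the last index with $\hat\theta_{ji}\ge1$. By (13),
$$\hat\theta_{ki}\ge1-a_j\|\bar g(\pi(\hat\theta_j))\|-\Big\|\sum_{l=j}^{k-1}a_l\xi_l\Big\|.$$
The right side tends to $1$, because $j\to\infty$ with $k$. Thus $\liminf_k\hat\theta_{ki}\ge1$ for each $i\le N$. Together with (12), this forces $\hat\theta_k\to e_1+\dots+e_N$. Q.E.D.

*Comment 4:* The constant $2$ in the condition $pT\le2\mu$ cannot be replaced by any larger constant valid in all dimensions. This remains so for losses whose condition number is arbitrarily close to one. We do not claim that $2$ is the best constant for each fixed $p$.

Separable convex terms may be added to a quadratic with no smoothness requirement.

**Corollary 1.** Assume (i)–(iii), and let $L(\theta)=\frac12\theta^TH\theta+\sum_if_i(\theta_i)$. Here $H$ is symmetric positive definite, and each $f_i:\mathbb Z\to\mathbb R$ has nondecreasing increments. Let $d_i$ be continuous and linear between consecutive half-integers, with $d_i(j+\frac12)=f_i(j+1)-f_i(j)$. Let $x^\circ$ be the unique zero of $G(x)=Hx+(d_i(x_i))_{i\le p}$.

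If $z\in\mathbb Z^p$ and $\|x^\circ-z\|_\infty<1/2$, then $\hat\theta_k\to z$ a.s. outside $\mathcal E$. If the $d_i$ grow at most linearly, then $P(\mathcal E)=0$.

**Proof.** The map $G$ is the gradient of a strongly convex function. It therefore has a unique zero, and
$$G(x)^T(x-x^\circ)\ge\lambda_{\min}(H)\|x-x^\circ\|^2.$$
By (2), $\bar g(m)=G(m)$. If $M$ is a random element of $\mathcal M_\theta$, each $M_i$ takes at most two consecutive half-integer values. Since $d_i$ is linear between them, $E\bar g(M)=G(w)$ with $w=EM$.

For $\theta\ne z$, (P3) gives $w\ne x^\circ$, so (7) holds with $x=x^\circ$. Theorem 1(a) gives the first assertion. The second follows as in the proof of Theorem 2(c). Q.E.D.

*Comment 5:* Taking the $f_i$ linear shows that, on a positive definite quadratic, DSPSA converges a.s. to the componentwise rounding of the real minimizer, provided there is no tie. It thus finds an integer minimizer exactly when this rounding is one. For $L(\theta)=(\theta_1-3\theta_2)^2+(\theta_2-0.4)^2$, the limit is $(1,0)$, although $L(0,0)<L(1,0)$. Theorem 2(a) therefore needs some assumption on the location of $x^\circ$.

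## IV. Two Examples and Comparison with Localized Random Search

The first example is
$$L(\theta)=(\theta_1-3\theta_2)^2+\theta_2^2.$$
Its Hessian is not diagonally dominant, so (v) fails. At $(3,1)$ the loss is $1$, and at each of the eight neighboring grid points it is at least $2$. Localized random search [18, Ch. 2] over neighboring points, which is the comparison method in [1], never leaves $(3,1)$ when the measurements are exact. By Theorem 2, DSPSA converges a.s. to the minimizer $0$ from every initial guess, with or without noise.

The second example is the skewed quartic function of [1] and [18, Ex. 6.6]:
$$L(\theta)=\sum_{i=1}^pf\big((B\theta)_i\big),\qquad f(x)=x^2+0.1x^3+0.01x^4,\qquad(B\theta)_i=\frac1p\sum_{j\ge i}\theta_j.$$
Its unique minimizer is $0$. Its Hessian is not globally Lipschitz, so we apply Theorem 1 directly.

**Corollary 2.** For every $p$, the skewed quartic function satisfies (v′) with $V(\theta)=\theta^T(B^TB)^{-1}\theta$ and $c=0$. Hence $\hat\theta_k\to0$ a.s. under (i)–(iv). Under (i)–(iii) alone, with $\hat\theta_0$ deterministic, $\hat\theta_k\to0$ with probability at least $1-C\sum a_k^2$, where $C$ does not depend on the gains.

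**Proof.** Fix a middle point $m$, and put $x=Bm$. By (2),
$$\bar g_j(m)=\frac1p\sum_{i\le j}Ef'(x_i+W_i).$$
Here $2pW_i$ is the sum of $p-i$ independent random signs and an independent uniform variable on $[-1,1]$. Thus $W_i$ is symmetric, with variance $s_i=(p-i+\frac13)/(4p^2)$. Since $f'$ is cubic,
$$\bar g(m)=B^Th,\qquad h_i=f'(x_i)+\tfrac12s_if'''(x_i).$$

Set $x_{p+1}=s_{p+1}=h_{p+1}=0$, which is consistent with this formula because $f'(0)=0$. Then
$$A_i:=\big((B^TB)^{-1}\bar g(m)\big)_i=(B^{-1}h)_i=p(h_i-h_{i+1}).$$
We have $x_i-x_{i+1}=m_i/p$. Expanding about $\bar x=(x_i+x_{i+1})/2$ gives the identity
$$A_i=m_i\Big[f''(\bar x)+0.01\frac{m_i^2}{p^2}+0.06(s_i+s_{i+1})\Big]+\frac p2(s_i-s_{i+1})f'''(\bar x).$$

With $\rho=\bar x+2.5$, we have $f''(\bar x)=1.25+0.12\rho^2$ and $f'''(\bar x)=0.24\rho$. Also $|m_i|\ge1/2$ and $0<s_i-s_{i+1}\le1/(4p^2)$. Therefore
$$\operatorname{sign}(m_i)A_i\ge0.625+0.06\rho^2-0.03|\rho|>0.6.$$

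If $m\in\mathcal M_\theta$ and $\theta_i\ne0$, then $m_i$ and $\theta_i$ have the same sign. Hence $\nabla V(\theta)^T\bar g(m)\ge1.2\|\theta\|_1$ for all $m\in\mathcal M_\theta$, which gives (v′). The conclusions follow from Theorem 1(a) and (b). Q.E.D.

*Comment 6:* Escape cannot be excluded in Corollary 2. Take $p=1$, independent Gaussian noise, and the usual gains $a_k=a/(k+1+A)^\alpha$. For large $|\theta|$ we have $|\bar g(\pi(\theta))|\ge0.03|\theta|^3$. For any $D$, there is positive probability that $|\hat\theta_1|\ge2D$ and $|\varepsilon_k|\le k$ for all $k\ge1$. If $D$ is large, induction on this event gives
$$|\hat\theta_{k+1}|\ge a_k\big(0.03|\hat\theta_k|^3-k\big)-|\hat\theta_k|\ge2|\hat\theta_k|\ge2^{k+1}D.$$

## V. Conclusion

We have extended the convergence theorem for DSPSA to losses that violate the inner product condition. For strongly convex losses with an integer minimizer and a bounded, Lipschitz Hessian, the algorithm converges a.s. when $pT\le2\mu$. For larger values of $r=pT/(2\mu)$, the worst limiting squared error over all dimensions is exactly $\lceil r^2\rceil-1$. The same general theorem gives convergence on bounded paths for the skewed quartic function.

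Condition (v′) is sufficient, and we have not shown it to be necessary. Two further questions remain open: the exact threshold in each fixed dimension, and the rate of convergence when (v′) holds but (v) does not.
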